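\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\L{\mathcal L}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\def\spt{\operatorname{spt}}
\def\Lip{\operatorname{Lip}}
\def\Id{{\rm Id}}
\def\step#1#2{\par\medskip\noindent{\underline{\it Step~#1.}}\emph{ #2}\\}
\def\proofof#1{\begin{proof}[Proof of~#1]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}

\begin{document}

\title[Regularity of optimal maps for the relativistic heat cost]{On the regularity of optimal maps for the relativistic heat cost: the critical dimension is seven}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mass transport problem with Brenier's relativistic heat cost, which violates the Ma--Trudinger--Wang condition. In dimension $d\leq 7$ we prove that, at short times, the optimal map between positive Lipschitz densities is bi-Lipschitz in the interior. The estimate is scale invariant, and it holds up to the critical time and up to the speed of light. In dimension $d\geq 8$ the optimal map can be discontinuous in the same regime, even where both densities are constant. The same threshold decides whether all entire optimal plans between Lebesgue measures are translations.
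\end{abstract}

\maketitle

\section{Introduction}

This paper is about the regularity of optimal maps in a transport problem with a speed limit. Given two probability measures $\mu\neq\nu$ with compact support in $\R^d$ and a time $t>0$, one looks for a plan $\gamma$, that is, a measure on $\R^d\times\R^d$ with marginals $\mu$ and $\nu$, which minimizes $\iint c_t\,d\gamma$. Here
\[
c_t(x,y)=h\bigg(\frac{y-x}t\bigg)\,,\qquad
h(z)=\begin{cases}1-\sqrt{1-|z|^2}&|z|\leq1\,,\\ +\infty&|z|>1\,.\end{cases}
\]
This \emph{relativistic heat cost} is due to Brenier~\cite{Br}. McCann and Puel~\cite{MP} built solutions of the relativistic heat equation by iterating the transport problem with a short time step $t$. The minimal cost is finite exactly when $t\geq T$, where the \emph{critical time} $T$ is the $\infty$-Wasserstein distance between $\mu$ and $\nu$. The basic theory was developed by Bertrand and Puel~\cite{BP}, by Bertrand, Pratelli and Puel~\cite{BPP}, and by Louet, Pratelli and Zeisler~\cite{LPZ}. For the heat cost it gives the following.

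\begin{theorem}\label{known}
Assume that $\mu$ is absolutely continuous with respect to the Lebesgue measure $\L$. Then the minimal cost depends continuously on $t\in[T,+\infty)$. For $t>T$ there is only one optimal plan, it is induced by a map $x\mapsto x+t\xi(x)$, and the velocity $\xi$ satisfies $|\xi|<1$ $\mu$-almost everywhere.
\end{theorem}

The next question is whether the velocity is continuous when the data are regular, and there are two obstacles. First, the cost violates the condition of Ma, Trudinger and Wang~\cite{MTW}, which by Loeper's theorem~\cite{Loe} is necessary for a general regularity theory. Indeed, Wu~\cite{Wu} has recently found singular solutions of the corresponding Monge--Amp\`ere equation with constant densities. Second, the cost degenerates at the speed of light, $|\xi|=1$. At the critical time this speed must be reached, and an example of Kell and Suhr~\cite{KS} on the circle shows that it can also be reached later. The positive results we know of hold only outside an exceptional set: this is the case for the partial regularity theorem of De~Philippis and Figalli~\cite{DF} for smooth costs, and for Metsch's theorem~\cite{Met} on the semiconvexity of Lorentzian potentials.

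For a fixed smooth nondegenerate cost, the first obstacle disappears when the displacement is small~\cite{DF,OPR}. One may hope that the same happens for $c_t$ at short times, which is the regime of the scheme in~\cite{MP}. However, a short time does not make the problem perturbative, because $c_t$ degenerates at the same scale as the displacement. We will show that the answer depends on the dimension.

Suppose that $\mu$ and $\nu$ have positive continuous densities $f$ and $g$ in a ball $B_{2\rho}$, with $\rho>t$. We say that the data are \emph{regular at scale $\rho$} if the function
\[
b(x,\xi)=\frac1t\,\log\frac{f(x)}{g(x+t\xi)}
\]
satisfies
\begin{equation}\label{hyp}
|b(x,\xi)-b(\tilde x,\tilde\xi)|\leq\frac{|x-\tilde x|}{\rho^2}+\frac{|\xi-\tilde\xi|}\rho
\qquad\text{for all } x,\tilde x\in B_\rho\,,\quad \xi,\tilde\xi\in\overline B_1\,.
\end{equation}
Nothing is required of the measures outside $B_{2\rho}$. Our main result is the following.

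\begin{main}\label{A}
\begin{itemize}
\item[(i)] Let $d\leq7$. There are $\eps_0,C>0$, depending only on $d$, with the following property. If $T\leq t\leq\eps_0\rho$, the data are regular at scale $\rho$, and $\gamma$ is optimal for $c_t$, then $\spt\gamma\cap(B_{\rho/2}\times\R^d)$ is the graph of a bi-Lipschitz map $x\mapsto x+t\xi(x)$, and
\begin{equation}\label{estimate}
\Lip(\xi)+\Lip\Big(\sqrt{1-|\xi|^2}\Big)\leq\frac C\rho\qquad\text{in }B_{\rho/2}\,.
\end{equation}
If moreover $f,g\in C^{k,\alpha}$, with $k\geq1$ and $0<\alpha<1$, then $\xi$ is locally $C^{k+1,\alpha}$ in the open set $\{|\xi|<1\}$.
\item[(ii)] Let $d\geq8$. For all $\rho,\eps>0$ there are $\mu,\nu\ll\L$, with the same constant positive density in $B_{2\rho}$, and a time $T<t\leq\eps\rho$, such that no representative of the optimal map is continuous at the origin.
\end{itemize}
\end{main}

Let us illustrate~(i) in two cases. If $\log f$ and $\log g$ are $L$-Lipschitz in $B_{2R}$, then~\eqref{hyp} holds with $\rho=\min\{R,\sqrt{t/(2L)}\}$ as soon as $Lt\leq2$. Hence, near the center of the ball,
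\[
\big|D(x+t\xi)-I\big|\leq C\Big(\frac tR+\sqrt{Lt}\Big)
\]
whenever the right-hand side is small. Bounds of this kind on the logarithm of the density are propagated by the time-discrete scheme, see~\cite{CS}. If instead $\log g$ is bounded in $C^{1,1}$ and $t^{-1}\log(f/g)$ has bounded Lipschitz constant, then $\rho$ can be chosen independently of $t$, and the velocities are equi-Lipschitz as $t\to0$. The order $1/\rho$ in~\eqref{estimate} is optimal, as one sees for $d=1$ by taking $g$ constant and $\xi(x)=\xi_0(x/\rho)$. No convexity of the supports is needed, and the constants do not depend on $t-T$.

Behind Theorem~\ref{A} there is a Liouville theorem. We call \emph{entire optimal plan} a measure on $\R^d\times\R^d$ with both marginals equal to $\L$, concentrated on a $c_t$-cyclically monotone subset of $\{c_t<+\infty\}$.

\begin{main}\label{B}
Let $t>0$. Every entire optimal plan is induced by a translation if and only if $d\leq7$.
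\end{main}

The role of the dimension has a simple formal explanation. One expects $\xi=\nabla u/\sqrt{1+|\nabla u|^2}$ for a potential $u$, and then the Jacobian of the optimal map is $\prod(1+t\kappa_i)$, where $\kappa_i$ are the principal curvatures of the graph of $u$; a link with curvature equations also appears in~\cite{Wu}. At scales much larger than $t$ one sees a graph of prescribed mean curvature, and seven is the threshold in Bernstein's problem~\cite{Sim,BDG}. But a finite potential need not exist at the critical time, and no regularity is available to start from. We therefore lift the plan to $\R^{d+1}$ and use chains, in the spirit of~\cite{BPP,LPZ,KS}, to build through each point a pair of sets at distance $t$, which we call a \emph{bottleneck}. We prove that each bottleneck is regular, and then we compare neighboring ones to estimate the map.

Several ideas are borrowed from the theory of minimal surfaces. A bottleneck minimizes the volume of the gap between its two sets. This is the Minkowski-type perimeter studied in~\cite{CDNV}, where its Bernstein problem is raised. We need, and prove, flatness of bottlenecks which are epigraphs in dimension up to eight; the argument follows the scheme of blow-down and improvement of flatness used by Savin~\cite{Sav} for phase transitions. Estimate~\eqref{estimate} has as models the curvature estimate of Simon~\cite{Simon} for minimal graphs and the theorem of Solomon~\cite{Sol} on minimal foliations. The counterexample uses a finite-step version of the sub-calibrations of De~Philippis and Paolini~\cite{DP}.

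Section~\ref{secprel} introduces the bottlenecks and states the two external theorems we use. Section~\ref{secliou} proves Theorem~\ref{B} for $d\leq7$, and Section~\ref{secreg} proves part~(i) of Theorem~\ref{A}. The examples for $d\geq8$ are in Section~\ref{secex}.

\section{Notation and preliminary results}\label{secprel}

The problem, and condition~\eqref{hyp}, are invariant under a common dilation of space, $t$ and $\rho$, and under multiplication of both measures by the same constant. Unless otherwise stated we take $t=1$ and write $c=c_1$. We set $n=d+1$ and denote the points of $\R^n=\R^d\times\R$ by capital letters; $x$ is the projection of $X$ on $\R^d$, and ${\rm e}_n$ is the vertical unit vector. Functions on $\R^d$ are also regarded as functions on $\R^n$. Once a unit vector $e\in\R^n$ is chosen, we write $Z=(z',z_e)$ with $z_e=Z\cdot e$ and $z'\in e^\perp$, and $B'_r$ is a ball of $e^\perp$. The distance from a set $F$ is $d_F$. Recall that $d_F$ is locally semiconcave outside $\overline F$, with $|\nabla d_F|=1$ almost everywhere there, so that its positive level sets are negligible.

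\begin{definition}
A set $\Gamma\subseteq\{(x,y):\,|x-y|\leq1\}$ is \emph{monotone} if
\begin{equation}\label{mono}
\sum_{i=1}^kc(x_i,y_i)\leq\sum_{i=1}^kc(x_i,y_{i+1})
\end{equation}
whenever $(x_i,y_i)\in\Gamma$ and $|x_i-y_{i+1}|<1$ for all $i$, the indices being taken modulo $k$.
\end{definition}

The usual $c$-cyclical monotonicity requires~\eqref{mono} for all cycles. The advantage of the weaker notion is that it passes to closures and to Kuratowski limits, since $c$ is continuous on $\{|x-y|\leq1\}$.

\begin{lemma}\label{lemmono}
The support of an optimal plan of finite cost is monotone. A Radon measure with monotone support and absolutely continuous first marginal is concentrated on a $c$-cyclically monotone set.
\end{lemma}
\begin{proof}
If~\eqref{mono} fails for a cycle in the support, it fails for all nearby cycles in the support, and these still satisfy $|x_i-y_{i+1}|<1$. The standard rerouting of a small amount of mass then lowers the cost.

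For the second claim we use density points, as in~\cite{CDJ}. Let $\Gamma$ be the support. For almost every $(x,y)$ and every rational open ball $U\ni y$, the point $x$ has density one in the first projection of $\Gamma\cap(\R^d\times U)$. Suppose that some cycle of such pairs violates~\eqref{mono}. The right-hand side is then less than $k$, so $|x_i-y_{i+1}|\leq1$ for all $i$ and, say, $|x_k-y_1|<1$. For $i=1,\dots,k-1$ in turn, replace $(x_i,y_i)$ by a pair of $\Gamma$ whose first component lies in $B_1(y_{i+1})$. The new pair can be taken so close to the old one that both $|x_{i-1}-y_i|<1$ and the violation of~\eqref{mono} persist. The resulting cycle contradicts monotonicity.
\end{proof}

Let $\Gamma$ be a closed monotone set. Its \emph{lift} is the closed set
\[
\widehat\Gamma=\Big\{\Big((x,s),\big(y,s-\sqrt{1-|y-x|^2}\,\big)\Big):\,(x,y)\in\Gamma,\ s\in\R\Big\}\subseteq\R^n\times\R^n\,.
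\]
If $(X,Y)\in\widehat\Gamma$ we say that $X$ and $Y$ are \emph{partners}; notice that then $|X-Y|=1$. A measure $\gamma$ concentrated on $\Gamma$, with marginals $\mu$ and $\nu$, lifts in the same way to a measure $\widehat\gamma$ on $\widehat\Gamma$, with marginals $\mu\otimes ds$ and $\nu\otimes ds$. Every $X$ above $\spt\mu$, and every $Y$ above $\spt\nu$, has a partner.

\begin{definition}
A \emph{bottleneck} for $\Gamma$ is a pair $(E,F)$ of nonempty closed subsets of $\R^n$ such that $E=\{d_F\geq1\}$, $F=\{d_E\geq1\}$, $E+s{\rm e}_n\subseteq E$ for all $s\geq0$, and
\begin{equation}\label{neck}
(X,Y)\in\widehat\Gamma\quad\Longrightarrow\quad X\in E\ \text{ or }\ Y\in F\,.
\end{equation}
Its \emph{gap} is $S=\R^n\setminus(E\cup F)=\{0<d_F<1\}=\{0<d_E<1\}$, and its \emph{leaf} is $\partial E$.
\end{definition}

Bottlenecks have a minimality property. Let $E'$ and $F'$ be Borel sets at distance at least $1$. If two partners satisfy $X\in E'$ and $Y\in F'$, then $X$ lies in the negligible set $\{d_{F'}=1\}$. Together with~\eqref{neck}, this gives
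\begin{equation}\label{calib}
(\one_{E'}-\one_E)(X)+(\one_{F'}-\one_F)(Y)\leq0
\end{equation}
for $\widehat\gamma$-a.e.\ $(X,Y)$ with $x$ in an open set where $\mu\ll\L$. The next lemma provides bottlenecks through all points.

\begin{lemma}\label{chain}
To every nonempty finite subset $P$ of the first projection of $\widehat\Gamma$ one can associate a bottleneck $(E_P,F_P)$ so that $P\subseteq E_P$, the set $E_P$ increases with $P$, and some $X\in P$ has all its partners in $F_P$. In particular, this point belongs to $\partial E_P$.
\end{lemma}
\begin{proof}
Write $X'\to X$ if either $X=X'+s{\rm e}_n$ with $s>0$, or there is $Y$ with $(X,Y)\in\widehat\Gamma$ and $|X'-Y|<1$. This relation has no cycles. Indeed, a cycle would give pairs $(X_i,Y_i)\in\widehat\Gamma$ and numbers $s_i\geq0$ with $|X_i+s_i{\rm e}_n-Y_{i+1}|<1$. Calling $a_i$ the height of $X_i$, we would get $|x_i-y_{i+1}|<1$ and
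\[
a_i-a_{i+1}+\sqrt{1-|y_{i+1}-x_{i+1}|^2}<\sqrt{1-|y_{i+1}-x_i|^2}\,,
\]
and the sum over $i$ contradicts~\eqref{mono}. So the transitive closure $\prec$ of the relation is a strict partial order.

Let $P^+$ consist of $P$ and of all the points which follow some point of $P$. Set $F_P=\{d_{P^+}\geq1\}$ and $E_P=\{d_{F_P}\geq1\}$. If $X$ is $\prec$-minimal in $P$, all its partners lie in $F_P$, since otherwise $X'\to X$ for some $X'\in P^+$. Thus $F_P$ is nonempty. We have $P^+\subseteq E_P$, whence $F_P=\{d_{E_P}\geq1\}$. The set $E_P$ is stable under upward translations because $P^+$ is. Finally, if $(X,Y)\in\widehat\Gamma$ and $Y\notin F_P$, then $X\in P^+\subseteq E_P$.
\end{proof}

We end the section with two known results. The first is the form of Bernstein's theorem that we need; see~\cite{Sim} and~\cite[Chapter~17]{Giu}.

\begin{theorem}\label{bern}
Let $n\leq8$, and let $U\subseteq\R^n$ minimize the perimeter with respect to compactly supported perturbations. If $U+s{\rm e}_n\subseteq U$ for all $s\geq0$, then $U$ is, up to a negligible set, empty, the whole space or a half-space.
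\end{theorem}

For $n\leq7$ the monotonicity is not needed. For $n=8$, let us recall the reason. A tangent cone at infinity is smooth outside its vertex, and the vertical component $N_n\geq0$ of its normal solves $\Delta N_n+|A|^2N_n=0$ on the compact link. Hence $N_n$ is locally constant. Where it is positive the cone is flat; where it vanishes the cone is a vertical cylinder, thus smooth at the vertex and again flat. One concludes by the monotonicity formula.

The second result is the $\eps$-regularity theorem of~\cite{DF}, in the quantitative form of Otto, Prod'homme and Ried~\cite{OPR}. It only involves $c$ near the diagonal, where this cost is smooth and nondegenerate.

\begin{theorem}\label{epsreg}
There are $\delta_0,\sigma_0,C_0>0$, depending only on $d$, with the following property. Let $\pi$ be a finite measure on $\overline B_{1/4}\times\overline B_{1/4}\subseteq\R^d\times\R^d$ which is optimal for $c$ between its marginals, and let these have densities $f_0,f_1$. If $\|f_i-1\|_{C^{0,1}(B_{1/8})}\leq\delta_0$ for $i=0,1$, and $|x-y|\leq\delta_0$ on $\spt\pi$, then $\spt\pi\cap(B_{\sigma_0}\times\R^d)$ is the graph of a map whose $C^{1,1/2}$ norm is at most $C_0$.
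\end{theorem}

This is~\cite[Theorem~1.1]{OPR} at a small fixed radius, after normalizing the densities at the origin by a dilation of $y$ with factor close to $1$. The thresholds in that theorem depend on the cost through an a priori bound on the displacement, see~\cite[Remark~1.7 and Lemma~2.1]{OPR}, and such a bound is among our assumptions.

\section{Entire optimal plans are translations up to dimension seven}\label{secliou}

Throughout this section $\Gamma$ is a closed monotone set, and $\gamma$ is a measure concentrated on $\Gamma$ with both marginals equal to $\L$. We prove the following statement, which contains Theorem~\ref{B} for $d\leq7$.

\begin{proposition}\label{liou}
If $d\leq7$, then $\Gamma$ is the graph of a translation.
\end{proposition}

We first show that, in any dimension, the layers parallel to the gap of a bottleneck have less volume than the gap itself.

\begin{lemma}\label{layers}
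Let $(E,F)$ be a bottleneck. Then $d_F$ is superharmonic in $\{d_F>1\}$, and for every $s\geq1$ and every Borel function $\zeta\geq0$
\begin{equation}\label{expand}
\int_{\{s<d_F<s+1\}}\zeta\big(Z-s\nabla d_F(Z)\big)\,dZ\leq\int_S\zeta\,.
\end{equation}
The same holds for $d_E$.
\end{lemma}
\begin{proof}
The argument is symmetric in $E$ and $F$. Let $Z$ be a point with $\tau=d_F(Z)>1$ at which $d_F$ is twice differentiable in the sense of Alexandrov. We may assume that $0$ is the point of $F$ nearest to $Z$, and that $Z=\tau e$. The Hessian of $d_F$ at $Z$ annihilates $e$, and its restriction $M$ to $e^\perp$ satisfies $M\leq I/\tau$. Set $j(s)=\det(I-sM)$. We claim that
\begin{equation}\label{jac}
j(\tau-1)\leq j(\tau)\,.
\end{equation}

Fix $\kappa>0$, and let $M_\kappa=M-\kappa I$ and $H=M_\kappa(I-\tau M_\kappa)^{-1}$. For $Y\in F$ close to $0$ take $z'=(I-\tau M_\kappa)^{-1}y'$. Then
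\[
\tau+\frac12Mz'\cdot z'-o(|z'|^2)\leq d_F(z',\tau)\leq\tau-y_e+\frac{|z'-y'|^2}{2(\tau-y_e)}\,,
\]
which gives $y_e\leq-\frac12Hy'\cdot y'-\frac\kappa4|z'|^2$. So, near the origin, $F$ lies below the paraboloid $\{y_e=-\frac12Hy'\cdot y'\}$ and touches it only at $0$. Since $I+sH>0$ for $0\leq s\leq1$, normal coordinates around the paraboloid define a smooth signed distance $\varphi$, with $|\nabla\varphi|=1$ and $\nabla\varphi(0)=e$, in a convex neighborhood of the segment $[0,e]$. For small $\sigma,\sigma',\delta>0$ put
\[
K=F\cap\overline B_\sigma\cap\{\varphi>-\delta\}\,,\qquad V=B_{\sigma'}(e)\cap\{\varphi>1-\delta\}\,.
\]
We fix $\sigma$ so that $K$ shrinks to $\{0\}$ as $\delta\to0$. Since $\tau>1$, the origin is the only point of $F\cap\overline B_1(e)$, and we fix $\sigma'$ so that $F\cap\overline B_{1+\sigma'}(e)\subseteq B_\sigma$. As $\varphi$ is $1$-Lipschitz, every point of $F$ at distance $1$ from a point of $V$ then lies in $K$. By~\eqref{neck}, $\widehat\gamma$ sends $V\setminus E$ into $K$, hence
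\[
|V\setminus E|\leq|K|\,.
\]
The set $V\setminus E$ contains $V\cap B_1$, so $|K|>0$. For small $\delta$ it also contains $(\Id+\nabla\varphi)(K)$, up to the negligible set $\{d_F=1\}$. Letting $\delta\to0$, we find that the Jacobian of $\Id+\nabla\varphi$ at the origin is at most $1$, that is,
\[
1\geq\det(I+H)=\frac{\det(I-(\tau-1)M_\kappa)}{\det(I-\tau M_\kappa)}\,.
\]
Then~\eqref{jac} follows as $\kappa\to0$.

Since $j^{1/d}$ is concave on $[0,\tau]$, from~\eqref{jac} we get $j\geq j(0)=1$ on this whole interval. In particular $\Delta d_F(Z)=-j'(0)\leq0$, and by semiconcavity $d_F$ is superharmonic in $\{d_F>1\}$. Moreover, the map $\Id-s\nabla d_F$ sends the Alexandrov points of $\{s<d_F<s+1\}$ into $S$, with Jacobian at least $1$. It is injective, because $\nabla d_F$ exists at the image of $Z$ and equals $\nabla d_F(Z)$. The area formula gives~\eqref{expand}.
\end{proof}

\proofof{Proposition~\ref{liou}}
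Fix a bottleneck $(E,F)$, and translate so that $0\in\partial F$. Define $W=d_F$ outside $F$ and $W=1-d_E$ on $F$. This function is Lipschitz, $|\nabla W|=1$ almost everywhere, $E=\{W\geq1\}$ and $F=\{W\leq0\}$. We measure its flatness by
\[
\beta(R)=\frac1R\,\min_{|e|=1}\,\sup_{Z\in B_R}|W(Z)-Z\cdot e|\,.
\]
In the first two steps we multiply all lengths by $r=1/R$ and keep the same names for the rescaled objects. Thus partners are at distance $r$, and $S=\{0<W<r\}$. All limits are taken along subsequences.

\step{I}{The bottleneck is flat at infinity.}
We show that $\liminf_{R\to\infty}\beta(R)=0$. Let $\chi=\min\{d_F/r,1\}$, so that $|\nabla\chi|=\one_S/r$. By~\eqref{neck}, all partners satisfy
\[
(\chi\one_S)(X)+\big((1-\chi)\one_S\big)(Y)\leq\chi(X)-\chi(Y)\,.
\]
Take $0\leq\zeta\in C^\infty_c(\R^n)$, set $\zeta_r(Z)=\min_{\overline B_r(Z)}\zeta$, and let $\psi:\R^n\to[0,1]$ be smooth. We multiply the last inequality by $\zeta(X)$ and integrate. Since both marginals of $\widehat\gamma$ are the Lebesgue measure,
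\[
\int_S\zeta_r\leq\int\zeta(X)\big(\psi(X)-\psi(Y)\big)\,d\widehat\gamma+\int\big(\zeta(Y)-\zeta(X)\big)(\chi-\psi)(Y)\,d\widehat\gamma\,,
\]
and therefore
\begin{equation}\label{bv}
\int\zeta_r|\nabla\chi|\leq\int\zeta|\nabla\psi|+\int|\nabla\zeta|\,|\chi-\psi|+O(r)\,.
\end{equation}
The choice $\psi=0$ shows that $\chi$ is locally bounded in $BV$ and that $S$ has locally measure $O(r)$. Hence $\chi\to\one_U$ in $L^1_{\rm loc}$ as $r\to0$, for some set $U$. Let $U'$ be a set of locally finite perimeter which differs from $U$ only in a compact subset of the interior of $\{\zeta=1\}$. We let $r\to0$ in~\eqref{bv}, and then let $\psi$ run through the mollifications of $\one_{U'}$. This gives $\int\zeta\,d|D\one_U|\leq\int\zeta\,d|D\one_{U'}|$. So $U$ minimizes the perimeter, and by Theorem~\ref{bern} it is empty, the whole space or a half-space.

Suppose now that $B_{3\sigma}(Z)\subseteq U$. From~\eqref{bv} with $\psi=1$ we get $|S\cap B_{2\sigma}(Z)|=o(r)$. If $F$ met $B_{\sigma/2}(Z)$ for arbitrarily small $r$, then $E\cap B_{\sigma/2}(Z)$ would be covered, up to a negligible set, by at most $\sigma/r$ layers $\{jr<d_F<(j+1)r\}$. By~\eqref{expand} we would have
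\[
|E\cap B_{\sigma/2}(Z)|\leq\frac\sigma r\,|S\cap B_{2\sigma}(Z)|\to0\,,
\]
while $\one_E\to1$ in this ball. Thus $F$ eventually avoids every compact subset of the interior of $U$. In the same way, $E$ eventually avoids every compact subset of the interior of $\R^n\setminus U$. Since $0\in F$ and $d_E(0)=r$, we conclude that $U=\{z_e>0\}$ for some $e$, and that $W\to z_e$ locally uniformly.

\step{II}{Flatness passes to smaller scales.}
We claim that there are $\lambda\in(0,1)$ and $\beta_0,R_0>0$ such that
\begin{equation}\label{improve}
R\geq R_0\,,\quad\beta(R)\leq\beta_0\qquad\Longrightarrow\qquad\beta(\lambda R)\leq\beta(R)\,.
\end{equation}
The dimensional constant $\lambda$ is chosen below. If the claim is false, the conclusion fails along a sequence with $r=1/R\to0$ and $0<\eps=\beta(R)\to0$. We rescale and rotate so that $|W-z_e|\leq\eps$ in $B_1$ for a fixed $e$; the vertical direction plays no role in this step. Let $\phi=(z_e-W)/\eps$. Then $|\phi|\leq1$, $\phi(0)=0$, and the equation $|\nabla W|=1$ reads
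\begin{equation}\label{eik}
2\,\partial_e\phi=\eps|\nabla\phi|^2\geq0\,.
\end{equation}
By Lemma~\ref{layers}, $\phi$ is subharmonic in $B_1\cap\{z_e>r+\eps\}$ and superharmonic in $B_1\cap\{z_e<-\eps\}$. By Caccioppoli's inequality it is bounded in $H^1_{\rm loc}$ of the two open half-balls, and it converges there in $L^2_{\rm loc}$. By~\eqref{eik} the limits do not depend on $z_e$. We call them $\phi^+(z')$ and $\phi^-(z')$: the first is subharmonic, the second is superharmonic, and $\phi^+\geq\phi^-$. The point is to prove that they coincide in $B'_{1/2}$.

Let $Q=B'_{1/2}\times(-\frac12,\frac12)$, and let $\zeta=\zeta(z')\geq0$ be smooth and compactly supported in $B'_{1/2}$, with integral $m$. The constants below may depend on $\zeta$. Let $\tilde\zeta\in C^\infty_c(Q)$ be nonnegative and equal to $\zeta$ for $|z_e|\leq1/4$. We apply~\eqref{calib} with $E'=\{z_e\geq r\}$ and $F'=\{z_e\leq0\}$, multiply by $\tilde\zeta(Y)$ and integrate. Replacing $\tilde\zeta(Y)$ by $\tilde\zeta(X)$ in the first term costs at most $Cr|(E\triangle E')\cap B_1|\leq Cr\eps$. Hence
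\begin{equation}\label{gap}
\int_{S\cap Q}\zeta\leq rm+Cr\eps\,.
\end{equation}
Let now $\tau\leq1/10$ be a multiple of $r$. On the layer $\{jr<W<(j+1)r\}\cap Q$, with $0\leq jr<\tau$, Taylor's formula gives
\[
\zeta(z')\leq\zeta(z'-jr\nabla'W)+jr\,\nabla'\zeta\cdot\nabla'W+C\tau^2|\nabla'W|^2\,.
\]
We integrate and sum over $j$. By~\eqref{expand} and~\eqref{gap}, the first terms contribute at most $\tau m+C\tau\eps$. For the second terms, let $p$ be a primitive of $s\mapsto r\lfloor s/r\rfloor\one_{(0,\tau)}(s)$. Since $p$ is $\tau$-Lipschitz, they contribute
\[
\int_Q\nabla'\zeta\cdot\nabla'\big(p(W)\big)=-\int_Q\Delta\zeta\,\big(p(W)-p(z_e)\big)\leq C\tau\eps\,.
\]
For the last terms, \eqref{eik} gives $\int_Q|\nabla'W|^2\leq2\eps\int_Q\partial_e\phi\leq C\eps$. The layers inside $F$ are treated in the same way, using $d_E$. Altogether,
\[
\int_{Q\cap\{|W|<\tau\}}\zeta\leq2\tau m+C\tau\eps\,.
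\]
On the other hand, integration along the lines parallel to $e$ gives $\int_{Q\cap\{|W|<\tau\}}\zeta\,\partial_eW=2\tau m$. Since $1-\partial_eW=\eps\,\partial_e\phi$, we obtain
\[
\int_{Q\cap\{|W|<\tau\}}\zeta\,\partial_e\phi\leq C\tau\,.
\]
We let $\tau$ converge to any small $\tau_0>0$ along the sequence. The integrand is nonnegative, and the domain eventually contains $Q\cap\{|z_e|<\tau_0/2\}$, so $\int\zeta(\phi^+-\phi^-)\,dz'\leq C\tau_0$. Therefore $\phi^+=\phi^-$ in $B'_{1/2}$, and this function, which we call $\phi_\infty$, is harmonic.

For $Z\in B_{1/8}$, \eqref{eik} gives $\phi(z',-\frac14)\leq\phi(Z)\leq\phi(z',\frac14)$. The mean value inequalities on the balls of radius $1/8$ centered at these two points show that $\phi\to\phi_\infty$ uniformly in $B_{1/8}$. In particular $\phi_\infty(0)=0$, and with $q=\nabla\phi_\infty(0)$ we have $|q|\leq C_1$ and $|\phi_\infty(z')-q\cdot z'|\leq C_1|z'|^2$ in $B'_{1/8}$, where $C_1$ is dimensional. Take $\lambda=\min\{1/8,1/(2C_1)\}$. The unit vector $\tilde e=(e-\eps q)/|e-\eps q|$ eventually satisfies
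\[
\sup_{B_\lambda}|W-Z\cdot\tilde e|\leq\eps\big(C_1\lambda^2+o(1)\big)\leq\lambda\eps\,.
\]
This contradiction proves~\eqref{improve}.

\step{III}{Conclusion.}
By Step~I there are $R_k\to\infty$ with $\beta(R_k)\to0$. Given $R\geq R_0$, we iterate~\eqref{improve} from $R_k$ down to a radius in $[R,R/\lambda)$, and we find $\beta(R)\leq\beta(R_k)/\lambda$ for large $k$. So $W$ is linear. We have shown that $E$ is a half-space for every bottleneck $(E,F)$.

For $X\in\R^n$, call $N(X)$ the inner normal of $E_{\{X\}}$. By Lemma~\ref{chain}, the only partner of $X$ is $X-N(X)$. For any two points, the half-space $E_{\{X_1,X_2\}}$ contains both $E_{\{X_1\}}$ and $E_{\{X_2\}}$, so $N(X_1)=N(X_2)$. Hence $\widehat\Gamma$, and with it $\Gamma$, is the graph of a translation.
\end{proof}

\section{The Lipschitz estimate for the velocity}\label{secreg}

Proposition~\ref{liou} says that, at the scale $t$, an optimal plan is close to a translation. This translation may be at the speed of light, where Theorem~\ref{epsreg} is of no direct use. But the definition of the leaves involves Euclidean distances in $\R^n$, so we can rotate an almost vertical leaf and look at it as a new transport problem with small velocities.

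\proofof{Theorem~\ref{A}, part~(i)}
We take $t=1$, so that $\rho\geq1/\eps_0$ is large, and we set $\Gamma=\spt\gamma$ and $D=B_{7\rho/8}$. By~\eqref{hyp}, the functions $\log g$ and $\log f=\log g+b(\cdot,0)$ are $(2/\rho)$-Lipschitz in $B_\rho$.

\step{I}{The plan is locally close to a translation.}
Fix $L,\eta>0$. We claim that the following holds if $\rho$ is large enough, depending only on $d,L,\eta$. Let $\bar x\in D$, and normalize the measures so that $f(\bar x)=1$. Then $|f-1|+|g-1|\leq\eta$ in $B_L(\bar x)$, and
\begin{equation}\label{almost}
|(X-Y)-(\tilde X-\tilde Y)|\leq\eta\qquad\text{for all }(X,Y),(\tilde X,\tilde Y)\in\widehat\Gamma\text{ with }x,\tilde x\in B_L(\bar x)\,.
\end{equation}
Indeed, take any sequence of data with $\rho_k\to\infty$, translated so that $\bar x_k=0$. Then $f_k\to1$ and $g_k/g_k(0)\to1$ locally uniformly. Since $\nu_k(B_{R-1})\leq\mu_k(B_R)\leq\nu_k(B_{R+1})$ for every $R>1$, also $g_k(0)\to1$. Along a subsequence, the plans converge locally weakly to a measure with Lebesgue marginals. Their supports converge in the sense of Kuratowski to a closed monotone set, on which this measure is concentrated. By Proposition~\ref{liou} this set is the graph of a translation, and the claim follows.

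\step{II}{Regularity of a single leaf.}
Let $(E,F)$ be a bottleneck, and let $X_0\in\partial E$ with $x_0\in D$. Approximating $X_0$ from outside $E$, we see that it has a partner $Y_0\in F$. We place the origin at $Y_0$ and set $e=X_0$. Fix a small $\delta>0$.

If $Y\notin F$ lies in $B_{L-2}$, then it has a partner $X\in E$, and by~\eqref{almost} the ball $B_{1-\eta}(Y+e)\subseteq B_1(X)$ does not meet $F$. By induction, $F$ does not meet $B_{j(1-\eta)}(je)$ for $1\leq j\leq L/4$. Symmetrically, $E$ does not meet $B_{j(1-\eta)}(e-je)$. Choosing first $L$ large and then $\eta$ small, we get $F\cap B_4\subseteq\{z_e\leq\delta\}$ and $E\cap B_4\subseteq\{z_e\geq1-\delta\}$. Consequently $E$ contains $\overline B_3\cap\{z_e\geq1+\delta\}$, and $F$ contains $\overline B_3\cap\{z_e\leq-\delta\}$. For $x',y'\in B'_{1/2}$ define
\[
u(x')=\max_{Y\in F\cap\overline B_3}\big\{y_e-h(y'-x')\big\}\,,\qquad
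v(y')=\min_{X\in E\cap\overline B_3}\big\{x_e-1+h(y'-x')\big\}\,.
\]
Then $|u|,|v|\leq\delta$. The identities $E=\{d_F\geq1\}$ and $F=\{d_E\geq1\}$ give
\begin{equation}\label{graphs}
E=\{z_e\geq1+u(z')\}\ \text{ in }B'_{1/2}\times(\tfrac12,\tfrac32)\,,\qquad
F=\{z_e\leq v(z')\}\ \text{ in }B'_{1/2}\times(-\tfrac12,\tfrac12)\,.
\end{equation}
The extremal points in the definitions of $u$ and $v$ satisfy $|x'-y'|\leq2\sqrt\delta$. Hence on $B'_{1/4}$ the two functions are $1$-Lipschitz, and
\[
u(x')=\max_{y'}\big\{v(y')-h(y'-x')\big\}\,,\qquad v(y')=\min_{x'}\big\{u(x')+h(y'-x')\big\}\,.
\]
Where $v$ is differentiable the minimizer is unique, and we call it $\Phi(y')$.

Take $\varphi\in C_c(B'_{1/5})$ and a small $s\in\R$. Replace $u$ by $u+s\varphi$ in~\eqref{graphs}, and replace $v$ on $B'_{1/4}$ by the corresponding minimum $v_s$. This changes $E$ and $F$ inside a compact set, and the new sets $E_s$, $F_s$ are still at distance at least $1$. By~\eqref{calib},
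\[
\int(\one_{E_s}-\one_E)f+\int(\one_{F_s}-\one_F)g\leq0\,,
\]
with equality for $s=0$. We have $|v_s-v|\leq|s|\sup|\varphi|$ and $\partial_sv_s|_{s=0}=\varphi\circ\Phi$ almost everywhere. Differentiating at $s=0$, we obtain
\[
\int\varphi\,\tilde f\,dx'=\int(\varphi\circ\Phi)\,\tilde g\,dy'\,,\qquad\text{where }\tilde f(x')=f\big(x',1+u(x')\big)\,,\quad\tilde g(y')=g\big(y',v(y')\big)\,.
\]
So the measure $\pi=(\Phi,\Id)_\#(\tilde g\one_{B'_{1/6}}dy')$ has absolutely continuous marginals, with densities $\tilde f$ and $\tilde g$ in $B'_{1/8}$. It is optimal for the cost $h(y'-x')$, because $u$ and $v$ are Kantorovich potentials for it. If $\delta$, $\eta$ and $1/\rho$ are small, Theorem~\ref{epsreg} applies. Since $\pi$ is induced by $x'+\nabla u/\sqrt{1+|\nabla u|^2}$, we find $\|u\|_{C^{2,1/2}(B'_{\sigma_0})}\leq C$. By interpolation $|D^2u|\leq C\delta^{1/5}$ in this ball. Finally $\nabla u(0)=0$, because $B_1$ does not meet $E$, and the Jacobian equation for $\pi$ at the origin is $\det(I+D^2u(0))=f(x_0)/g(y_0)$.

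To summarize, above $D$ every leaf is a properly embedded $C^{2,1/2}$ hypersurface, with $E$ on one side. Its shape operator $A$, which equals $D^2u(0)$ at $X_0$, satisfies $|A|\leq\omega(\rho)$, where $\omega$ depends only on $d$ and $\omega(\rho)\to0$ as $\rho\to\infty$. We may assume $\omega\leq1$.

\step{III}{The optimal map and the equation of the leaves.}
Let $x\in D$. By Lemma~\ref{chain}, a point $X$ above $x$ lies on the leaf $\partial E_{\{X\}}$, and each of its partners is the center of a unit ball which touches $E_{\{X\}}$ from outside at $X$. By Step~II there is only one such ball. Hence $\Gamma$ is, over $D$, the graph of a map $x+\xi(x)$, and this map is continuous because $\Gamma$ is compact. The same argument shows that the unit vector field
\[
N(X)=\Big(-\xi(x),\sqrt{1-|\xi(x)|^2}\Big)
\]
is the inner normal to all the leaves. Restoring the time $t$, the Jacobian equation of Step~II becomes
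\begin{equation}\label{pde}
\frac1t\,\log\det(I+tA)=b\big(x,\xi(x)\big)\,.
\end{equation}
This equation is elliptic. If $f,g\in C^{k,\alpha}$, the leaves are $C^{k+2,\alpha}$ by Schauder theory. Where $|\xi|<1$ they are locally graphs over $\R^d$, and thus $\xi$ is $C^{k+1,\alpha}$ there. It remains to prove that $\Lip(N)\leq C/\rho$.

\step{IV}{A bound on the curvature of the leaves gives a Lipschitz bound on $N$.}
We claim that there is a dimensional $\kappa_0>0$ with the following property. Assume that, after a dilation, we have $t\leq1\leq\rho$, $B_3(\bar x)\subseteq D$, and $|A|\leq\kappa_0$ on all the leaves above $B_3(\bar x)$. Then, above $B_1(\bar x)$, the leaves satisfy uniform local $C^{2,1/2}$ bounds and $\Lip(N)\leq C$.

The sheet of a leaf through a point above $B_1(\bar x)$ is the graph of a function $u$ over a unit disk, in any hyperplane whose normal is $\kappa_0$-close to $N$ at that point, and $|\nabla u|+|D^2u|\leq C\kappa_0$. The left-hand side of~\eqref{pde} is a smooth function of $(D^2u,\nabla u)$, uniformly in $t\leq1$, whose derivative in the first variable is $C\kappa_0$-close to the identity. By~\eqref{hyp}, the right-hand side is a $C$-Lipschitz function of $(z',u,\nabla u)$. So the difference $w$ of two such solutions satisfies
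\begin{equation}\label{linear}
|a^{ij}\partial_{ij}w|\leq C\big(|\nabla w|+|w|\big)\,,\qquad|a^{ij}-\delta^{ij}|\leq C\kappa_0\,,
\end{equation}
and the difference quotients of $u$ satisfy the same inequality with right-hand side $C$. We fix $\kappa_0$ so small that the interior $W^{2,p}$ estimates, for one exponent $p>2d$, hold for these operators by perturbation of the Laplacian. Applied to the difference quotients, they give the $C^{2,1/2}$ bounds. Combined with the Krylov--Safonov Harnack inequality~\cite[Chapter~9]{GT}, they show that every nonnegative solution of~\eqref{linear} satisfies
\begin{equation}\label{harnack}
|\nabla w|\leq Cw\qquad\text{in }B'_{1/4}\,.
\end{equation}

Now let $X_1,X_2$ lie above $B_1(\bar x)$, with $|X_1-X_2|<t/4$. By Lemma~\ref{chain} we can label them so that $X_2$ lies on the boundary of $E_2=E_{\{X_1,X_2\}}$. The point $X_1$ lies on the boundary of $E_1=E_{\{X_1\}}$, and $E_1\subseteq E_2$. By~\eqref{almost} we may assume that $|N(X_1)-N(X_2)|\leq\kappa_0$. Place the origin at $X_2$, take $e=N(X_2)$, and write the sheet of $\partial E_i$ through $X_i$ as the graph of $u_i:B'_1\to\R$.

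We check that $u_1\geq u_2$. The set where this holds is closed. It is also open: near a point where the two graphs meet, $E_1$ and $E_2$ are the two epigraphs, and $E_1\subseteq E_2$. It contains $x'_1$, because by~\eqref{graphs} the set $E_2$ is the epigraph of $u_2$ in $B_{t/4}$, and $X_1\in E_2$. So it is the whole disk. We can therefore apply~\eqref{harnack} to $w=u_1-u_2$, and we find
\[
|N(X_1)-N(X_2)|\leq C|\nabla u_1(x'_1)|\leq Cw(x'_1)+C|\nabla u_2(x'_1)|\leq C|X_1-X_2|\,.
\]
The claim follows by subdividing segments.

\step{V}{The curvature estimate.}
Let $M$ be the supremum of ${\rm dist}(x,\partial D)\,|A(X)|$ over all the leaves and all their points $X$ above $D$. It is finite by Step~II. We claim that it is bounded by a dimensional constant.

Otherwise there are data with $t=1$ and $M_k\to\infty$. Then $\rho_k\to\infty$, so the curvatures of the leaves tend to zero uniformly. Choose a point $X_k$ on a leaf $\partial E_k$ where the above product is at least $M_k/2$. Above the ball centered at $x_k$ with radius $\frac12{\rm dist}(x_k,\partial D_k)$, all the leaves have curvature at most $4|A(X_k)|$. We move $X_k$ to the origin and dilate so that $|A(0)|=\kappa_0/4$ on $\partial E_k$. After the dilation $t_k\to0$, $\rho_k\to\infty$, and all the leaves satisfy $|A|\leq\kappa_0$ above balls which invade $\R^d$. By Step~IV, along a subsequence $N_k$ converges locally uniformly to a Lipschitz unit field $N_\infty=(-\xi_\infty,\sqrt{1-|\xi_\infty|^2})$.

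By~\eqref{pde} and~\eqref{hyp}, we may assume that $b_k$ converges locally uniformly to a constant $b_\infty$. Normalizing $f_k(0)=1$, we have $f_k\to1$ and $(f_k-g_k)/t_k\to b_\infty$ locally uniformly. For $\zeta\in C^\infty_c(\R^d)$ and large $k$,
\[
\int\frac{\zeta(x+t_k\xi_k)-\zeta(x)}{t_k}\,f_k\,dx=-\int\zeta\,\frac{f_k-g_k}{t_k}\,dx\,.
\]
In the limit we get ${\rm div}\,\xi_\infty=b_\infty$ in $\R^d$. Since $\xi_\infty$ is bounded, $b_\infty=0$, and therefore ${\rm div}\,N_\infty=0$.

The fields $N_k$ are equi-Lipschitz. Hence, in a ball of fixed radius around any point $Z$, every line parallel to $N_\infty(Z)$ crosses $\partial E_k$ only inwards, and so at most once. With the bounds of Step~IV, this shows that a subsequence of $\partial E_k$ converges locally in $C^2$, with multiplicity one, to the boundary of a set $E_\infty$ whose inner normal is $N_\infty$. This set is calibrated by $N_\infty$, so it minimizes the perimeter, and it is stable under upward translations. By Theorem~\ref{bern} it is a half-space. This contradicts $|A(0)|=\kappa_0/4$, and the claim is proved.

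We now know that $|A|\leq C/\rho$ above $B_{3\rho/4}$. Dilate so that $\rho$ becomes a large dimensional constant. If $\eps_0$ is small the new time is at most $1$, and Step~IV applies at every $\bar x\in B_{\rho/2}$. Scaling back, we obtain~\eqref{estimate}. In particular $\Lip(t\xi)\leq C\eps_0\leq1/2$ for small $\eps_0$, so the optimal map is bi-Lipschitz.
\end{proof}

\section{Discontinuous optimal maps from dimension eight on}\label{secex}

The examples are built by forcing all the mass near the Simons cone to cross it, with no room to spare.

\proofof{Theorem~\ref{A}, part~(ii), and of Theorem~\ref{B} for $d\geq8$}
We start with $d=8$. Write $x=(x^1,x^2)\in\R^4\times\R^4$, $p=|x^1|$, $q=|x^2|$, and let
\[
E=\{p\geq q+1\}\,,\qquad F=\{q\geq p+1\}\,,\qquad G=\R^8\setminus F\,.
\]
These sets are invariant under $O(4)\times O(4)$. Since $p-q$ is $\sqrt2$-Lipschitz, $E$ and $F$ are at distance $\sqrt2$.

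\step{I}{An expanding map from $G$ into $E$.}
For $0<\theta<\sqrt2-1$ set
\[
s(\theta)=\frac{\sqrt{1-2\theta-\theta^2}}{1-\theta/3}\,,\qquad\text{so that}\qquad
\frac{s'}s=-\frac{2(1+2\theta)}{(3-\theta)(1-2\theta-\theta^2)}\,.
\]
The function $s$ decreases from $1$ to $0$. Hence $(p,q)=(a-1,\,a\,s(\theta))$, with $a>1$, parametrizes the region $\{p>0,\ 0<q<p+1\}$. We define $\Psi$ almost everywhere in $G$ by keeping the directions of $x^1$ and $x^2$ and changing their lengths into
\[
P=a+\theta\,,\qquad Q=\Big(a-1+\frac\theta3\Big)s(\theta)\,.
\]
Then $|\Psi(x)-x|^2=(1+\theta)^2+(1-2\theta-\theta^2)=2$. Also $P-Q>1$, so $\Psi$ takes values in $E$. It is injective, because for fixed $P$ the quantity $Q=(P-1-2\theta/3)s(\theta)$ is strictly decreasing in $\theta$. Its Jacobian in the variables $(p,q)$ is
\[
\frac{(a-1+\theta/3)s'-2s/3}{as'}=1-\frac{\theta(1-\theta/3)(4+\theta)}{a(1+2\theta)}\geq1-\frac{4\theta}{a(1+2\theta)}=\bigg(1+\frac{4\theta}{a+2\theta(a-2)}\bigg)^{-1},
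\]
where $a+2\theta(a-2)>0$ because $2\theta<1$. The Jacobian in $\R^8$ is this number multiplied by
\[
\bigg(\frac{PQ}{pq}\bigg)^3=\bigg(1+\frac\theta a\bigg)^3\bigg(1+\frac\theta{3(a-1)}\bigg)^3\geq1+\frac{\theta(4a-3)}{a(a-1)}\,.
\]
It is therefore at least $1$ provided that $(4a-3)\big(a+2\theta(a-2)\big)\geq4a(a-1)$, which is equivalent to
\[
2\theta\Big(11-4a-\frac6a\Big)\leq1\,.
\]
This is true, since $2\theta<0.829$ and $11-4a-6/a\leq11-4\sqrt6<1.203$. We conclude that $\Psi_\#(\one_G\L)\leq\one_E\L$.

\step{II}{The measures.}
Let $\alpha=\sum_{k\geq0}(\Psi^k)_\#(\one_{G\setminus E}\L)$. By Step~I and induction on the partial sums, $\alpha\leq\one_G\L$. Moreover $\alpha-\Psi_\#\alpha=\one_{G\setminus E}\L$. Thus
\[
\gamma^+=(\Psi,\Id)_\#\alpha+(\Id,\Id)_\#(\one_G\L-\alpha)
\]
has marginals $\one_E\L$ and $\one_G\L$. Let $\iota(x^1,x^2)=(x^2,x^1)$. The image $\gamma^-$ of $\gamma^+$ under $(x,y)\mapsto(\iota y,\iota x)$ has marginals $\one_{\R^8\setminus E}\L$ and $\one_F\L$. So $\gamma^++\gamma^-$ has Lebesgue marginals, and it moves points by at most $\sqrt2$.

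For $R>2$, let $\mu_R$ and $\nu_R$ be the marginals of the restriction of $\gamma^++\gamma^-$ to $\{|x|\leq R+2\}$. They are absolutely continuous, compactly supported, invariant under $O(4)\times O(4)$, and equal to $\L$ in $B_R$. Moreover $\mu_R(E)=\nu_R(G)$.

Let $\gamma$ be any plan between them which moves points by at most $\sqrt2$. It sends $E$ into $\overline G$, and $\partial G$ is negligible. By the equality of the masses,
\begin{equation}\label{forced}
y\in G\quad\Longrightarrow\quad x\in E\qquad\text{for $\gamma$-a.e. }(x,y)\,.
\end{equation}
Take unit vectors $\omega_1,\omega_2\in\R^4$ and a small $\delta>0$. The point $y=(\delta\omega_1,(1+\delta)\omega_2)$ lies on $\partial G\cap B_R$, so by~\eqref{forced} there is $x\in E$ with $(x,y)\in\spt\gamma$. The only point of $E$ within distance $\sqrt2$ of $y$ is $((1+\delta)\omega_1,\delta\omega_2)$. Letting $\delta\to0$, we find
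\begin{equation}\label{pairs}
\big((\omega_1,0),(0,\omega_2)\big)\in\spt\gamma\qquad\text{for all }\omega_1,\omega_2\,.
\end{equation}
In particular, the critical time for $\mu_R$ and $\nu_R$ is $T=\sqrt2$.

\step{III}{Discontinuity at supercritical times.}
For $t>\sqrt2$ let $\gamma_t$ be the optimal plan between $\mu_R$ and $\nu_R$. We claim that $(0,0)\notin\spt\gamma_t$ if $t$ is close to $\sqrt2$. Otherwise, take $t_k\searrow\sqrt2$ with $(0,0)\in\spt\gamma_{t_k}$. A subsequence of these plans converges to a plan which satisfies~\eqref{pairs}. Hence there are $(x_k,y_k)\in\spt\gamma_{t_k}$ converging to $((\omega_1,0),(0,\omega_2))$. By monotonicity $c_{t_k}(x_k,y_k)\leq c_{t_k}(x_k,0)+c_{t_k}(0,y_k)$. In the limit this reads $1\leq2-\sqrt2$, which is false.

By uniqueness (Theorem~\ref{known}), $\gamma_t$ is invariant under $O(4)\times O(4)$. So, for $t$ close to $\sqrt2$, the nonempty set $\{y:\,(0,y)\in\spt\gamma_t\}$ is invariant and does not contain the origin. It then contains more than one point, and no representative of the optimal map is continuous at $0$. Since $R$ is arbitrary, a dilation and a normalization of the mass prove part~(ii) of Theorem~\ref{A} for $d=8$.

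\step{IV}{The entire plan, and higher dimensions.}
Take optimal plans between $\mu_R$ and $\nu_R$ at time $\sqrt2$, and let $R\to\infty$. A subsequence converges locally weakly to a measure $\gamma$ with Lebesgue marginals and monotone support. By Lemma~\ref{lemmono}, $\gamma$ is an entire optimal plan. Property~\eqref{forced} says that the open set $(\R^8\setminus E)\times G$ is negligible, so it passes to the limit. Hence $\gamma$ satisfies~\eqref{pairs}, and it is not a translation. A dilation gives such a plan for every $t>0$.

For $d>8$ we multiply the measures by the Lebesgue measure on a large ball of $\R^{d-8}$, or on the whole of $\R^{d-8}$ in the entire case, and we multiply the plans by the identity plan. Projecting on $\R^8$ does not increase $c_t$. Therefore the critical time is unchanged, and the product plans are still optimal, respectively cyclically monotone. They give the required examples.
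\end{proof}

\begin{thebibliography}{99}

\bibitem{BPP} J.~Bertrand, A.~Pratelli, M.~Puel, \emph{Kantorovich potentials and continuity of total cost for relativistic cost functions}, J. Math. Pures Appl. {\bf 110} (2018), 93--122.

\bibitem{BP} J.~Bertrand, M.~Puel, \emph{The optimal mass transport problem for relativistic costs}, Calc. Var. Partial Differential Equations {\bf 46} (2013), 353--374.

\bibitem{BDG} E.~Bombieri, E.~De Giorgi, E.~Giusti, \emph{Minimal cones and the Bernstein problem}, Invent. Math. {\bf 7} (1969), 243--268.

\bibitem{Br} Y.~Brenier, \emph{Extended Monge--Kantorovich theory}, in: Optimal Transportation and Applications, Lecture Notes in Math. {\bf 1813}, Springer, 2003, 91--121.

\bibitem{CS} T.~Caillet, F.~Santambrogio, \emph{Fisher information and continuity estimates for nonlinear but 1-homogeneous diffusive PDEs (via the JKO scheme)}, arXiv:2407.03758.

\bibitem{CDNV} A.~Cesaroni, S.~Dipierro, M.~Novaga, E.~Valdinoci, \emph{Minimizers for nonlocal perimeters of Minkowski type}, arXiv:1704.03195.

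\bibitem{CDJ} T.~Champion, L.~De Pascale, P.~Juutinen, \emph{The $\infty$-Wasserstein distance: local solutions and existence of optimal transport maps}, SIAM J. Math. Anal. {\bf 40} (2008), 1--20.

\bibitem{DF} G.~De Philippis, A.~Figalli, \emph{Partial regularity for optimal transport maps}, Publ. Math. IH\'ES {\bf 121} (2015), 81--112.

\bibitem{DP} G.~De Philippis, E.~Paolini, \emph{A short proof of the minimality of Simons cone}, Rend. Semin. Mat. Univ. Padova {\bf 121} (2009), 233--241.

\bibitem{GT} D.~Gilbarg, N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

\bibitem{Giu} E.~Giusti, \emph{Minimal Surfaces and Functions of Bounded Variation}, Birkh\"auser, 1984.

\bibitem{KS} M.~Kell, S.~Suhr, \emph{On the existence of dual solutions for Lorentzian cost functions}, arXiv:1808.04393.

\bibitem{Loe} G.~Loeper, \emph{On the regularity of solutions of optimal transportation problems}, Acta Math. {\bf 202} (2009), 241--283.

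\bibitem{LPZ} J.~Louet, A.~Pratelli, F.~Zeisler, \emph{On the continuity of the total cost in the mass transport problem with relativistic cost functions}, arXiv:1612.06229.

\bibitem{MTW} X.-N.~Ma, N.~S.~Trudinger, X.-J.~Wang, \emph{Regularity of potential functions of the optimal transportation problem}, Arch. Ration. Mech. Anal. {\bf 177} (2005), 151--183.

\bibitem{MP} R.~J.~McCann, M.~Puel, \emph{Constructing a relativistic heat flow by transport time steps}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire {\bf 26} (2009), 2539--2580.

\bibitem{Met} A.~Metsch, \emph{Semiconvexity of (weak) Kantorovich potentials in the Lorentzian optimal transport problem}, arXiv:2511.05227.

\bibitem{OPR} F.~Otto, M.~Prod'homme, T.~Ried, \emph{Variational approach to regularity of optimal transport maps: general cost functions}, Ann. PDE {\bf 7} (2021); arXiv:2007.11549.

\bibitem{Sav} O.~Savin, \emph{Regularity of flat level sets in phase transitions}, Ann. of Math. {\bf 169} (2009), 41--78.

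\bibitem{Simon} L.~Simon, \emph{Remarks on curvature estimates for minimal hypersurfaces}, Duke Math. J. {\bf 43} (1976), 545--553.

\bibitem{Sim} J.~Simons, \emph{Minimal varieties in Riemannian manifolds}, Ann. of Math. {\bf 88} (1968), 62--105.

\bibitem{Sol} B.~Solomon, \emph{On foliations of $\R^{n+1}$ by minimal hypersurfaces}, Comment. Math. Helv. {\bf 61} (1986), 67--83.

\bibitem{Wu} X.-T.~Wu, \emph{A singular profile for the relativistic heat cost and the special Lagrangian curvature equation}, arXiv:2607.26970.

\end{thebibliography}

\end{document}
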